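# Exact Power Limits for Link-free Inference on High-dimensional Single-index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the linearity of expectation condition, a coefficient of a single-index model can be tested with a general convex loss and without knowing the link. Han et al. (2022) built an online procedure on this fact. We determine how much sparsity the freedom to choose the loss requires, and how much power remains without it. We consider one-sided tests that keep their level over all links, all $s$-sparse indices and all isotropic sub-Gaussian designs satisfying the linearity condition. The dimension $p$ is at least the sample size $N$, and $s\le p^\gamma$ for some $\gamma<1/2$. Local power is evaluated at a Gaussian design with a smooth link and a nonzero first-order signal. If $s\log p\ll\sqrt N$, the Fisher information is attainable. If $\sqrt N\ll s\log p\ll N$, the attainable information is exactly $\lambda/(1-\lambda)$, where $\lambda$ is the eigenvalue of sliced inverse regression. Both limits apply to offline tests and are attained in one pass. In the second regime, every statistic with the Huber or logistic influence function has worst-case size tending to one. If the first $d$ conditional moments of the design are Gaussian, the threshold moves to $N^{d/(d+1)}$, and we again find the exact information on both sides.

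*Keywords:* High-dimensional data; Linearity condition; Lower bounds; Single-index models; Sliced inverse regression; Streaming data.

## 1 Introduction

When observations arrive in batches and cannot be kept, inference has to rely on summary statistics. Luo and Song (2020) developed renewable inference of this kind for generalized linear models, and Luo et al. (2023) treated high-dimensional covariates. Later work reduced the storage (R. Han et al., 2024) and removed the growth of the error constants with the number of batches (Gao et al., 2026).

Single-index models (SIMs) avoid specifying a link. Li and Duan (1989) showed that a convex loss recovers the index up to scale if the conditional mean of the covariates given the index is linear. The same condition supports sliced inverse regression (SIR; Li, 1991). In fixed dimension, Shao et al. (2006) showed that it allows estimation as efficient as if the link were known; see also Ma and Zhu (2013). In high dimensions, Eftekhari et al. (2021) studied Gaussian and elliptical designs. For a known Gaussian design, they obtained root-$N$ inference at nearly linear sparsity and gave a way to improve on least squares.

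Han et al. (2022) require linearity only in the direction of the true index. They allow an arbitrary link and a general convex loss, with the Huber and logistic losses as examples. Their normality results for these examples need, among other conditions, $s^3\log p=o(\sqrt N)$. It is natural to ask how far this requirement can be relaxed, and how much power the best loss can deliver.

In this paper, we answer these questions for the test of a zero coefficient. The covariance of the design is known to be the identity, $p\ge N$, and $s\le p^\gamma$ with $\gamma<1/2$. A test must keep its level for every link and every sub-Gaussian design satisfying the linearity condition. Its power is measured at a Gaussian design with a smooth link and a nonzero first-order signal. We find a threshold at $s\log p\asymp\sqrt N$. Below it, a one-pass test has oracle power. Above it, no test has more local power than least squares on an optimally transformed response, and this power is attained whenever $s\log p=o(N)$. Adding the constant variance condition of Cook and Weisberg (1991) moves the threshold to $N^{2/3}$. Higher conditional moments move it further.

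The closest lower bounds that we know are those of Cai and Guo (2017), Javanmard and Montanari (2018) and Bradic et al. (2019). Our results differ from theirs in two respects. (i) Their barrier comes from an unknown covariance and removes the root-$N$ rate. With a known Gaussian design, the linear model admits efficient inference far beyond that barrier (Bellec and Zhang, 2022). Here the covariance is known, the rate survives, and the optimal constant changes. (ii) We identify that constant. It can be an arbitrarily small fraction of the Fisher information, which governs the bounds of Shao et al. (2006) and Janková and van de Geer (2018).

Section 2.1 describes the model, Section 2.2 states the lower bounds, and Section 2.3 gives tests that attain them. Section 3 treats the Huber and logistic losses. Section 4 discusses what remains open. All proofs are in the supplementary material at the end.

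## 2 Model and methodology

### 2.1 Single-index models

We observe $N$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$, where

$$Y=f(X^\top\beta_0,\epsilon),\qquad \|\beta_0\|_2=1,\tag{1}$$

$f$ is an unknown measurable function, and $\epsilon$ is independent of $X$. The hypothesis is $\beta_{0,1}=0$.

Throughout, $Z\sim N(0,1)$ has density $\varphi$ and distribution function $\Phi$. We fix $\alpha\in(0,1/2)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$. The first covariate is denoted by $X_1$, and its $i$th observation by $X_{i1}$. Let
$$\|X\|_{\psi_2}=\sup_{\|u\|_2=1}\sup_{j\ge1}j^{-1/2}(E|u^\top X|^j)^{1/j}.$$

**Definition 1.** Fix an integer $d\ge1$. The null class $\mathcal N_d$ consists of the laws (1) with $\beta_{0,1}=0$, $\|\beta_0\|_0\le s$, $EX=0$, $EXX^\top=I_p$, $\|X\|_{\psi_2}\le2$, and

$$E\{(u^\top X)^j\mid X^\top\beta_0\}=EZ^j\quad\text{for all unit }u\perp\beta_0\text{ and }1\le j\le d.\tag{2}$$

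Tests $\phi_N$ are *valid over* $\mathcal N_d$ if $\limsup_N\sup_{P\in\mathcal N_d}E_P\phi_N\le\alpha$.

For $d=1$, condition (2) is linearity of expectation in the direction of $\beta_0$. For $d=2$, it adds constant conditional variance.

To measure power, let $b=b_N$ be a unit vector with $b_1=0$ and $\|b\|_0\le s/2$, and put $T=X^\top b$. Fix a conditional density $g(y\mid t)$ with respect to a $\sigma$-finite measure $\nu$. For $h\ge0$, define

$$P_h:\qquad X\sim N(0,I_p),\qquad Y\mid X\sim g(\,\cdot\mid T+hX_1/\sqrt N).$$

Expectation under $P_h$ is written $E_h$. Note that $P_0\in\mathcal N_d$ for every $d$. We use the following conditions.

- **(C1)** $p\ge N$ and $2\le s\le p^\gamma$ for a fixed $\gamma<1/2$.
- **(C2)** The density $g$ is positive and infinitely differentiable in $t$. There are constants $C_j$ and a function $H\ge1$, with $H(Y,T)$ sub-Gaussian under $P_0$, such that for all $y,t,x$ and $j\ge1$,
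$$|\partial_t^j\log g(y\mid t+x)|\le C_j\{H(y,t)+|x|\}.$$
- **(C3)** $E_0\{Ta(Y)\}>0$ for a known function $a$ with $|a|\le1$.

Condition (C2) holds for $Y=f_0(T)+\epsilon$ with normal or Student errors, and for a binary response with log odds $f_0(T)$, if every derivative of $f_0$ of positive order is bounded. Condition (C3) is needed only for attainment. With $a$ proportional to the derivative of the Huber or logistic loss at zero, it is the requirement of Han et al. (2022) that the population minimizer be nonzero, together with a sign convention.

Let $L^2$ be the space of square-integrable functions of $(Y,T)$ under $P_0$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Define

$$\mathcal S_d=\Big\{\psi\in L^2:\ \psi(y,t)=ct+\sum_{j=0}^{d-1}a_j(y)t^j\ \text{ for some }c\in\mathbb R\text{ and functions }a_j\Big\}.$$

This subspace is closed by Lemma 1 below. Let $\Pi_d$ be the orthogonal projection onto it, and set

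$$\ell=\partial_t\log g,\qquad J_\infty=\|\ell\|^2,\qquad J_d=\|\Pi_d\ell\|^2.$$

Thus $J_\infty$ is the Fisher information available when $g$ and $b$ are known.

**Proposition 1.** *Suppose that (C2) holds, and let $\lambda=\operatorname{Var}_0\{E_0(T\mid Y)\}$. Then $J_d\uparrow J_\infty$ as $d\to\infty$, and*

$$J_1=\frac1{E_0\operatorname{Var}_0(T\mid Y)}-1=\frac{\lambda}{1-\lambda},\qquad J_2=E_0\Big\{\frac1{\operatorname{Var}_0(T\mid Y)}\Big\}-1.$$

*Moreover, $\Pi_1\ell=\{E_0(T\mid Y=y)-\lambda t\}/(1-\lambda)$.*

The number $\lambda$ is the leading SIR eigenvalue. The score $\Pi_1\ell$ is proportional to the least squares residual for the response $E_0(T\mid Y)$, which is the transformation behind SIR (Chen and Li, 1998).

### 2.2 Lower bounds for pointwise inference

The relevant measure of sparsity is

$$\kappa_d=\frac{s\log p}{N^{d/(d+1)}}.$$

The next two theorems place no restriction on storage or computation.

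**Theorem 1.** *Suppose that (C1) and (C2) hold. Let $\phi_N$ be valid over $\mathcal N_d$, and fix $h>0$.*

1. *We have $\limsup_N E_h\phi_N\le\Phi(h\sqrt{J_\infty}-z_\alpha)$.*
2. *This inequality is strict if $\liminf_N\kappa_d>0$ and $J_d<J_\infty$.*
3. *If $\kappa_d\to\infty$, then $\limsup_N E_h\phi_N\le\Phi(h\sqrt{J_d}-z_\alpha)$.*

Above the threshold, a statistic built on a score outside $\mathcal S_d$ loses all control of its level.

**Theorem 2.** *Suppose that (C1) and (C2) hold and $\kappa_d\to\infty$. Let $\psi\in L^2\setminus\mathcal S_d$, and let $Z_N$ be any statistic satisfying*

$$Z_N=\frac1{\sqrt N}\sum_{i=1}^NX_{i1}\psi(Y_i,T_i)+o_{P_0}(1).\tag{3}$$

*Then $\sup_{P\in\mathcal N_d}P(Z_N>z)\to1$ for every real $z$.*

The proofs combine two perturbations of size $r\asymp N^{-1/(2d+2)}$. The first moves the index in a random sparse direction. The second changes a conditional moment of order $d+1$ that involves this direction and $X_1$, and it leaves (2) intact. The direction cannot be detected when $Nr^2\ll s\log p$. What remains visible is an effect of size $r^{d+1}\asymp N^{-1/2}$, which can imitate the whole part of the score orthogonal to $\mathcal S_d$.

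Hiding two aligned sparse perturbations is an idea from Ren et al. (2015) and Cai and Guo (2017). To keep the construction inside model (1), we let the link and the design share random signs on a fine partition, as in Robins and Ritov (1997) and Robins et al. (2009).

Each null law that we construct is within $o(1)$ of $P_0$ in total variation. Its design density is $1+o(1)$ times the Gaussian density, uniformly. All but at most $s+1$ covariates are standard normal and independent of everything else. Hence the population Hessian of a loss at a multiple of $\beta_0$ is diagonal outside a block of size $s+1$. Assuming that the inverse Hessian has $(s+1)$-sparse columns therefore does not remove the obstruction.

### 2.3 Online pointwise inference

We give two versions of one test. Version A attains $J_d$, and version B attains $J_\infty$ below the threshold. They use $N$, $s$ and $a$, but not $g$ or $b$.

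Each version selects a score from a countable dictionary. The dictionary consists of all rational linear combinations of the following functions, with $y_0,\omega\in\mathbb Q$.

- Version A uses $t$ and $1(y\le y_0)t^j$ for $0\le j<d$.
- Version B uses $1(y\le y_0)\cos\omega t$ and $1(y\le y_0)\sin\omega t$.

List the dictionary as $\psi_1,\psi_2,\ldots$, repeating entries as needed so that, for $0\le j\le d+1$, we have $|\partial_t^j\psi_i|\le i(1+|t|)^d$ in version A and $|\partial_t^j\psi_i|\le i$ in version B. Put $\eta=s\log p/N$ in version A and $\eta=\kappa_d$ in version B. Set

$$M=\lfloor\log(1/\eta)\rfloor,\qquad n_0=\lceil N/M\rceil,\qquad n=N-2n_0,\qquad\delta=M^2\sqrt{s\log p/N}.$$

**Algorithm 1. Pointwise inference for SIMs.**

1. Average $X_ia(Y_i)$ over the first $n_0$ observations. Among coordinates $2,\ldots,p$, keep the $s$ largest in absolute value, and set all other coordinates to zero. Call the result $\tilde\mu$. If $\|\tilde\mu\|_2<1/M$, accept. Otherwise set $\hat b=\tilde\mu/\|\tilde\mu\|_2$ and $\hat T_i=X_i^\top\hat b$.

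2. On the next $n_0$ observations, choose $\hat\psi\in\{\psi_1,\ldots,\psi_M\}$ to minimize the average of $\psi^2-2t\psi+2\partial_t\psi$ at $(Y_i,\hat T_i)$.

3. On the last $n$ observations, compute
$$S=n^{-1/2}\sum_iX_{i1}\hat\psi(Y_i,\hat T_i),\qquad\hat\sigma^2=n^{-1}\sum_iX_{i1}^2\hat\psi(Y_i,\hat T_i)^2.$$

4. In version A, set $\Gamma=0$. In version B, use the same $n$ observations to compute $\Gamma=\sup_{u\in\mathcal U}|\hat R(u)|$, where
$$\hat R(u)=\frac1{d!\sqrt n}\sum_iX_{i1}\,\partial_t^d\hat\psi(Y_i,\hat T_i)\,(u^\top X_i)^d.$$
The set $\mathcal U$ is defined by $u_1=0$, $\|u\|_0\le2s$ and $\|u\|_2\le\delta$. When $d\ge2$, also require $n^{-1}\sum_i(u^\top X_i)^{2d}\le\delta^{2d}$.

5. Reject if $S>z_\alpha\hat\sigma+\Gamma+1/M$.

Step 2 is score matching (Hyvärinen, 2005), which Feng et al. (2024) used to choose regression losses. Step 4 maximizes over a confidence set for the nuisance parameter, in the spirit of Berger and Boos (1994). The use of higher-order expansions to weaken sparsity requirements is related to Mackey et al. (2018).

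Version A needs one pass and $O(p)$ running sums, however the stream is batched. The same holds for version B when $d=1$, because $\hat R$ is then linear. For $d\ge2$, version B is an offline procedure, and we do not claim that it runs in polynomial time.

**Theorem 3.** *Suppose that (C1) holds.*

1. *If $s\log p=o(N)$, version A is valid over $\mathcal N_d$. Under (C2) and (C3), its power at $P_h$ converges to $\Phi(h\sqrt{J_d}-z_\alpha)$.*
2. *If $\kappa_d\to0$, version B is valid over $\mathcal N_d$. Under (C2) and (C3), its power at $P_h$ converges to $\Phi(h\sqrt{J_\infty}-z_\alpha)$.*

Under (C1)–(C3) and $s\log p=o(N)$, Theorems 1 and 3 give the following exact values of the attainable information.

| Condition on the design | Threshold for $s\log p$ | Below | Above |
|---|---|---|---|
| Linearity | $N^{1/2}$ | $J_\infty$ | $1/E_0\operatorname{Var}_0(T\mid Y)-1$ |
| Linearity and constant variance | $N^{2/3}$ | $J_\infty$ | $E_0\{1/\operatorname{Var}_0(T\mid Y)\}-1$ |
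| $d$ Gaussian conditional moments | $N^{d/(d+1)}$ | $J_\infty$ | $J_d$ |

## 3 Examples

Let $l(y,t)$ be a convex loss whose population minimizer under $P_0$ is $k_1b\ne0$. Its Hessian there is a combination of $I_p$ and $bb^\top$. The expansion in Section 2.3 of Han et al. (2022) therefore reduces to (3), with $\psi(y,t)$ proportional to $(\partial_tl)(y,k_1t)$.

### 3.1 Huber loss

The Huber score is $\max\{-\tau,\min(y-k_1t,\tau)\}$. It is bounded and nonconstant in $t$, so it lies in no $\mathcal S_d$. Theorem 2 gives the following result.

**Corollary 1.** *Suppose that (C1) and (C2) hold, $\tau>0$ and $k_1\ne0$. Let $Z_N$ satisfy (3) with a nonzero multiple of the Huber score. The test $1(Z_N>z_\alpha)$ has worst-case size tending to one over $\mathcal N_1$ if $s\log p\gg\sqrt N$, and over $\mathcal N_2$ if $s\log p\gg N^{2/3}$.*

Beyond $\sqrt N$, therefore, no change to the pilot estimator, the Hessian estimator or the updating scheme can preserve both this expansion and validity over $\mathcal N_1$.

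The gain from robustness can also disappear. Let $Y=k_0T+\epsilon$ with $\epsilon\sim t(3)$. Then $J_\infty=2k_0^2/3$, and ordinary least squares has information $k_0^2/3$. As $k_0\to\infty$,

$$k_0^2E_0\operatorname{Var}_0(T\mid Y)=E_0\operatorname{Var}_0(\epsilon\mid Y)\to3.$$

To see this, note that given $Y/k_0=x$, the density of $\epsilon$ at $e$ is reweighted by $\varphi(x-e/k_0)$. Its variance tends to $3$ by dominated convergence, and the density of $Y/k_0$ tends to $\varphi$. Fatou's lemma gives the lower bound, and the law of total variance gives the upper bound.

Thus $J_1\sim k_0^2/3$. Above the threshold, the largest possible efficiency of a valid test relative to ordinary least squares tends to one as the signal grows.

### 3.2 Logistic loss

The logistic score is also bounded and nonconstant in $t$, so Corollary 1 holds for it. For a logistic response we can say more, because the lower bounds no longer need oscillating links.

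Let $Y\in\{0,1\}$ and $g(1\mid t)=g_1(t)=1/(1+e^{-k_0t})$ with $k_0>0$. Fix $\varepsilon>0$ and an integer $j_0\ge1$. Let $\mathcal N^{\rm sm}$ consist of the laws in $\mathcal N_1$ with a binary response that meet two further requirements.

- $P(Y=1\mid X)=f_1(X^\top\beta_0)$ for an increasing function $f_1$.
- The functions $f_1-g_1$ and $dP_X/dN(0,I_p)-1$, and their derivatives in unit directions up to order $j_0$, are bounded in absolute value by $\varepsilon$.

**Theorem 4.** *Suppose that (C1) holds and $g$ is this logistic link. Let $\phi_N$ be valid over $\mathcal N^{\rm sm}$, and fix $h>0$.*

1. *If $\liminf_N\kappa_1>0$, then $\limsup_N E_h\phi_N<\Phi(h\sqrt{J_\infty}-z_\alpha)$.*
2. *If $s\log p\gg N^{2/3}$, then $\limsup_N E_h\phi_N\le\Phi(h\sqrt{J_1}-z_\alpha)$.*

*In addition, if $s\log p\gg\sqrt N$, the conclusion of Theorem 2 holds over $\mathcal N^{\rm sm}$ for every nonzero multiple $\psi$ of $y-g_1(t)$.*

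Version A with $d=1$ and $a(y)=y-1/2$ attains the second bound when $s\log p=o(N)$.

The loss of information is unbounded. By symmetry, $|E_0(T\mid Y)|=|E_0\{T(2Y-1)\}|\le\sqrt{2/\pi}$. Hence

$$J_1\le\frac2{\pi-2}\quad\text{for every }k_0,\qquad\text{whereas}\qquad J_\infty=k_0E_0g_1'(T)\sim\frac{k_0}{\sqrt{2\pi}}\quad\text{as }k_0\to\infty.$$

## 4 Discussion

In the setting studied here, the linearity condition supports oracle power when $s\log p\ll\sqrt N$. Beyond that scale, the only influence functions of the form (3) compatible with validity have $\psi=ct+a_0(y)$, and the best of them is that of inverse regression. Streaming causes no further loss of local power in either regime.

Several questions remain. First, when $\kappa_d$ has a finite positive limit and $J_d<J_\infty$, we prove a strict loss but do not determine its size. Second, our tests use the known identity covariance, and their power is established at Gaussian designs. The lower bounds continue to hold for any larger null class, including one with unknown covariance. Third, the general lower bound uses the freedom to choose irregular links. Theorem 4 avoids this for logistic responses, but the exact power limit over $\mathcal N^{\rm sm}$ between $N^{1/2}$ and $N^{2/3}$ is left open.

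## Supplementary Material

Constants $C$ may change from line to line and do not depend on $N$. All statements are for sufficiently large $N$.

### S.1 The score spaces and the proof of Proposition 1

Write $q(y,t)=\varphi(t)g(y\mid t)$. Let $\mathcal M$ be the space of measurable functions $m(y,t)$ that are smooth in $t$, with $m$ and each of its $t$-derivatives bounded. Put $\mathcal M_1=\{m\in\mathcal M:E_0m=0\}$ and $\mathcal M_j=\mathcal M$ for $j\ge2$. Define

$$\mathcal D_jm=\partial_t^j(mq)/q.$$

By (C2), $\mathcal D_jm$ has all moments. Also, $\mathcal D_11=\ell-t$. Suppose that $\psi$ and its first $j$ derivatives in $t$ grow at most polynomially in $t$, uniformly in $y$. Then integration by parts gives

$$\langle\psi,\mathcal D_jm\rangle=(-1)^jE_0(m\,\partial_t^j\psi).\tag{S1}$$

The integration is performed for almost every fixed $y$, so the identity also holds conditionally on $Y$.

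**Lemma 1.** *Under (C2), the space $\mathcal S_d$, the closure of dictionary A, and the orthogonal complement of $\mathcal D_d\mathcal M_d$ coincide.*

*Proof.* Take $\psi=ct+\sum_{j<d}a_j(y)t^j\in\mathcal S_d$. The functions $(\psi-ct)1(\max_j|a_j|\le K)$ converge to $\psi-ct$ in $L^2$ as $K\to\infty$. Bounded coefficients can be approximated in $L^4$ by rational step functions. So $\mathcal S_d$ lies in the closure of the dictionary. By (S1), that closure is orthogonal to $\mathcal D_d\mathcal M_d$.

Now let $\psi\perp\mathcal D_d\mathcal M_d$. If $d=1$, add $\langle\psi,\mathcal D_11\rangle t$ to $\psi$. Since $\langle t,\mathcal D_1m\rangle=-E_0m$, we may then assume in all cases that $\psi\perp\mathcal D_d\mathcal M$.

Take $m=1(y\in\mathcal B)\chi(t)$, with $\mathcal B$ a Borel set and $\chi$ in a countable dense subset of $C_c^\infty(\mathbb R)$. For almost every $y$ we obtain

$$\int\psi(y,t)\,\partial_t^d\{\chi(t)q(y,t)\}\,dt=0,$$

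first for these $\chi$ and then for all $\chi\in C_c^\infty$. Because $q(y,\cdot)$ is smooth and positive, $\chi q(y,\cdot)$ ranges over all of $C_c^\infty$. The $d$th distributional derivative of $\psi(y,\cdot)$ therefore vanishes. So $\psi(y,\cdot)$ is a polynomial of degree less than $d$, and $\psi\in\mathcal S_d$. ∎

*Proof of Proposition 1.* Put $\bar t(Y)=E_0(T\mid Y)$ and $\sigma^2(Y)=\operatorname{Var}_0(T\mid Y)>0$. The conditional form of (S1) gives

$$E_0(\ell-T\mid Y)=0,\qquad E_0\{(\ell-T)(T-\bar t)\mid Y\}=-1.$$

In particular $\ell\perp t$, and $E_0\sigma^{-2}<\infty$ by the conditional Cauchy–Schwarz inequality. The same two identities show that

$$\Pi_1(\ell-t)=-\frac{t-\bar t}{E_0\sigma^2},\qquad\Pi_2(\ell-t)=-\frac{t-\bar t}{\sigma^2}.$$

Since $t\in\mathcal S_d$ and $\ell\perp t$, we have $\|\Pi_d(\ell-t)\|^2=J_d+1$. The stated formulas follow from $E_0\sigma^2=1-\lambda$.

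Suppose that $\psi$ is orthogonal to every $\mathcal S_d$. For each rational $y_0$, the function $E_0\{\psi1(Y\le y_0)\mid T\}$ is orthogonal to all polynomials in the Gaussian variable $T$, so it vanishes. Hence $\psi=0$, which proves $J_d\uparrow J_\infty$. ∎

The last argument, with uniqueness of Fourier transforms in place of density of polynomials, shows that dictionary B is dense in $L^2$.

### S.2 The least favorable laws

Assume (C1) and (C2). Fix $m_j\in\mathcal M_j$ for $1\le j\le d$, and constants $\theta,K>0$. Set

$$A(x)=K\sin(x/K),\qquad G=A(X_1)\sum_{j=1}^d\mathcal D_jm_j(Y,T),\qquad r=(\theta/\sqrt N)^{1/(d+1)},\qquad\rho=\sqrt{1+r^2}.$$

Let $\zeta$ be a smooth probability density supported in $[-1,1]$, and put $B_j=(-1)^j\zeta^{(j)}/\varphi$. For every smooth function $\chi$,

$$E\{B_j(Z)\chi(Z)\}=\int\zeta\,\chi^{(j)}.\tag{S2}$$

In particular, $B_j$ is orthogonal to polynomials of degree less than $j$.

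*The index.* Let $k=\lfloor s/2\rfloor$. Choose $k$ disjoint blocks of $\lfloor p/(2k)\rfloor$ coordinates outside $\{1\}\cup\operatorname{supp}(b)$. Draw one coordinate uniformly and independently from each block. Let $v$ equal $k^{-1/2}$ on these coordinates and zero elsewhere. Define

$$V=v^\top X,\qquad W=T+rV,\qquad U=(V-rT)/\rho.$$

Under a Gaussian design, $X_1$, $U$ and $W/\rho$ are independent standard normal variables. The null index will be $\beta_0=(b+rv)/\rho$, which is $s$-sparse and has first coordinate zero.

*The link.* The function $x\mapsto E(x+Z)^j$ is a monic polynomial of degree $j$. So there are constants $c_0,\ldots,c_{d+1}$ such that

$$\sum_{i=0}^{d+1}c_iE(i+Z)^j=1(j=0),\qquad0\le j\le d+1.\tag{S3}$$

Put $g^\circ(y\mid w)=\sum_ic_i\,g(y\mid w+ir)$, which integrates to one in $y$. Let $g^+(\cdot\mid w)$ be its positive part, normalized to be a density. This choice offsets the blurring of the link by $rV$.

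*The perturbation.* Let $e_N$ be the mean of $m_1(Y,W)$ when $W\sim N(0,\rho^2)$ and $Y\mid W\sim g^+$. Put $\tilde m_1=m_1-e_N$ and $\tilde m_j=m_j$ for $j\ge2$. Define

$$R_v=A(X_1)\sum_{j=1}^dr^{d+1-j}B_j(U)\,\tilde m_j(Y,W).$$

Let $Q_v$ have density $\varphi_p(x)g^+(y\mid w)(1+R_v)$, where $\varphi_p$ is the $N(0,I_p)$ density. This is a probability density because $|R_v|\le Cr$ and $A$ is odd.

For a centered square-integrable function $G_*$ of $(X_1,Y,T)$, write

$$\Lambda_N(G_*)=\exp\Big(N^{-1/2}\sum_{i=1}^NG_{*,i}-\tfrac12E_0G_*^2\Big).$$

We use the following standard fact, obtained by expanding the logarithm to second order:

$$E_0L_N=1\ \text{ and }\ \sqrt N(L_N-1)\to G_*\text{ in mean square}\quad\Longrightarrow\quad\prod_iL_{N,i}=\Lambda_N(G_*)+o_{P_0}(1).\tag{S4}$$

**Lemma 2.** *There is $c_*>0$, not depending on $\theta$, such that if $\theta^{2/(d+1)}<c_*\liminf_N\kappa_d$, then*

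$$\frac{d(E_vQ_v^N)}{dP_0^N}=\Lambda_N(\theta G)+o_{P_0}(1).$$

*Proof.* All norms are taken under $P_0$. The joint law of $(X_1,Y,T,V)$ does not depend on $N$ or $v$, and $V$ is independent of $(X_1,Y,T)$.

**Step 1: an envelope.** Condition (C2) gives

$$\frac{|\partial_t^jg(y\mid t+x)|}{g(y\mid t)}\le C(H+|x|)^j\exp\{C|x|(H+|x|)\}.\tag{S5}$$

The variable $\Theta=H(Y,T)+|T|+|V|+|X_1|$ is sub-Gaussian. For $|x|\le Cr\Theta$, the right side of (S5) is at most $C\Theta^je^{Cr\Theta^2}$. For each finite $i$ and all small $r$, this is dominated by a fixed variable in $L^i$.

Let $F=g^\circ(Y\mid W)/g(Y\mid T)$, and define $F^+$ in the same way from $g^+$. Taylor's formula, (S5) and (S3) yield

$$\|F-1\|_{L^i}\le C_ir\quad(i<\infty),\qquad\|E_0(F\mid Y,T)-1\|\le Cr^{d+2}.\tag{S6}$$

**Step 2: removing the positive part.** We have $\int|g^+-g^\circ|\,d\nu\le2\int(g^\circ)_-\,d\nu$. Therefore

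$$E_0|F^+-F|\le2E_0F_-\le2E_0|F-1|^{2d+3}=O(r^{2d+3})=o(1/N).$$

Since $E_0m_1=0$, it also follows that $e_N=E_0\{F^+m_1(Y,W)\}=O(r)$.

Put $L_v=F(1+R_v)$, and recall that $dQ_v/dP_0=F^+(1+R_v)$. Telescoping the products shows that $dQ_v^N/dP_0^N-\prod_iL_{v,i}\to0$ in $L^1$, uniformly in $v$.

**Step 3: the visible part.** Let $\bar L=E_0(L_v\mid X_1,Y,T)$. It does not depend on $v$, it has mean one, and

$$\bar L=E_0(F\mid Y,T)+r^{d+1}A(X_1)\sum_{j=1}^d\Xi_j,\qquad\Xi_j=r^{-j}E_0\{FB_j(U)\tilde m_j(Y,W)\mid Y,T\}.$$

In the integral over $V$, substitute $V=rt+\rho u$. Then $W=\rho^2t+r\rho u$ and $\varphi(V)\varphi(t)=\varphi(u)\varphi(W/\rho)$. By (S2),

$$\Xi_j(y,t)=\frac{\rho^{j+1}}{q(y,t)}\int\zeta(u)\,(\partial_w^j\Psi_j)(y,\rho^2t+r\rho u)\,du,$$

where $\Psi_j(y,w)=\varphi(w/\rho)g^\circ(y\mid w)\tilde m_j(y,w)$.

As $r\to0$, this converges pointwise to $\mathcal D_jm_j$. For $|u|\le1$, every argument of $g$ and $\varphi$ in this formula lies within $Cr(1+|t|)$ of $t$. The bound (S5), its analogue for $\varphi$, and dominated convergence give convergence in $L^2$. Together with (S6), this shows that $\sqrt N(\bar L-1)\to\theta G$ in mean square. Hence

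$$\prod_i\bar L_i=\Lambda_N(\theta G)+o_{P_0}(1),\qquad1\le\|\bar L\|^{2N}\le C.$$

**Step 4: the hidden part.** Let $v'$ be an independent copy of $v$. Given $(X_1,Y,T)$, the variables $V$ and $V'$ are jointly standard normal with correlation $v^\top v'\in[0,1]$. The Hermite expansion of $L_v-\bar L$ in $V$ has no constant term, and its coefficients do not depend on $v$. Consequently,

$$0\le E_0(L_v-\bar L)(L_{v'}-\bar L)\le v^\top v'\,\|L_v-1\|^2\le C_*r^2v^\top v'.$$

Here $C_*$ does not depend on $\theta$, by (S6). Since $E_0(L_v\bar L)=\|\bar L\|^2\ge1$, we obtain

$$E_0\Big(E_v\prod_iL_{v,i}-\prod_i\bar L_i\Big)^2\le\|\bar L\|^{2N}\big\{E_{v,v'}\exp(C_*Nr^2v^\top v')-1\big\}.$$

The variable $kv^\top v'$ is binomial with mean at most $4k^2/p\le p^{2\gamma-1}$. Take $c_*=(1/2-\gamma)/(3C_*)$. Because $k\ge s/3$, the hypothesis gives $C_*Nr^2/k\le(1/2-\gamma)\log p$. The expectation in braces is thus at most

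$$\exp(p^{2\gamma-1}p^{1/2-\gamma})\to1.$$

Steps 2–4 prove the lemma. ∎

Under $Q_v$, the response may depend on more than one index. The next lemma returns to model (1).

**Lemma 3.** *(a) If $m_j=0$ for $j<d$, then $Q_v^N$ is within $1/N$ in total variation of a finite mixture of laws $P^N$ with $P\in\mathcal N_d$.*

*(b) If no $m_j$ depends on $y$, then $Q_v\in\mathcal N_1$.*

*Proof.* (a) Divide the line into $N^3$ intervals of equal $N(0,\rho^2)$ probability, and split each into two halves of equal probability. Assign an independent uniform sign to each interval. Let $\chi(w)$ equal that sign on the left half and its negative on the right half.

Put $\bar m(w)=\int\tilde m_d(y,w)g^+(y\mid w)\,d\nu(y)$. Define $P_{v,\chi}$ by the densities

$$X:\quad\varphi_p(x)\big[1+A(x_1)B_d(u)\{\sqrt r\,\chi(w)+r\bar m(w)\}\big],$$

$$Y\mid X:\quad g^+(y\mid w)\big[1+\sqrt r\,\chi(w)\{\tilde m_d(y,w)-\bar m(w)\}\big].$$

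Both are probability densities. The second depends on $x$ only through $w$, so (1) holds with $\beta_0=(b+rv)/\rho$ and a uniform error $\epsilon$. The first is at most $2\varphi_p$, so $\|X\|_{\psi_2}\le2$.

The law of $W$ remains $N(0,\rho^2)$. Complete $X_1,U$ to orthonormal coordinates on $\beta_0^\perp$. Given $W$, a monomial in these coordinates has its Gaussian mean unless it is divisible by $X_1U^d$. This proves (2) and $EX=0$. It also proves $EXX^\top=I_p$, except possibly for the entry $E(X_1U)$ when $d=1$. That entry is proportional to $\sqrt r\,E\chi(W)+rE\bar m(W)$, which is zero by the choice of $\chi$ and $e_N$. Thus $P_{v,\chi}\in\mathcal N_d$.

Since $\chi^2=1$, the product of the two brackets equals $1+R_v$ plus a term linear in $\chi(w)$. If $W_1,\ldots,W_N$ lie in distinct intervals, their signs are independent and centered. On this event the densities of $E_\chi P_{v,\chi}^N$ and $Q_v^N$ agree. The complement has probability at most $\binom N2N^{-3}$ under both laws.

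(b) Here $Y\mid X\sim g^+(\cdot\mid W)$, and $X$ has density $\varphi_p(1+R_v)$. The moment calculation in (a) applies to each term of $R_v$. Only the term $j=1$ can affect a moment of order at most two, and its effect on $E(X_1U)$ is proportional to $E\tilde m_1(W)=0$. ∎

### S.3 Proofs of Theorems 1 and 2

Whenever Lemma 2 and either part of Lemma 3 apply, there is a mixture $\bar P_N$ of null product laws whose likelihood ratio is $\Lambda_N(\theta G)+o_{P_0}(1)$. By (S4) and (S5), the likelihood ratio of $P_h^N$ is $\Lambda_N(hX_1\ell)+o_{P_0}(1)$.

The two ratios converge jointly in distribution to those of two Gaussian shifts at distance $\Delta=\|hX_1\ell-\theta G\|$. They have mean one, as do their limits. So they are uniformly integrable, and both sequences of laws are contiguous to $P_0^N$.

For any $c>0$,

$$E_h\phi_N\le c\,E_{\bar P_N}\phi_N+E_0\Big(\frac{dP_h^N}{dP_0^N}-c\frac{d\bar P_N}{dP_0^N}\Big)_+.$$

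Pass to the limit, use validity, and take $c$ to be the level-$\alpha$ Neyman–Pearson threshold for the two Gaussian shifts. This gives

$$\limsup_NE_h\phi_N\le\Phi\big(\|hX_1\ell-\theta G\|-z_\alpha\big).\tag{S7}$$

*Proof of Theorem 1.* For part 1, use $\bar P_N=P_0^N$, which corresponds to $G=0$. In the other parts take $m_j=0$ for $j<d$.

For part 2, we have $\ell\notin\mathcal S_d$. Lemma 1 provides $m_d\in\mathcal M_d$ with $\langle\ell,\mathcal D_dm_d\rangle>0$. Take $K=1$. Since $E(Z\sin Z)>0$, we have $E_0(X_1\ell G)>0$. A sufficiently small $\theta>0$ then satisfies the hypothesis of Lemma 2 and makes the norm in (S7) strictly smaller than $h\sqrt{J_\infty}$.

For part 3, Lemma 2 applies to every fixed $\theta$, $K$ and $m_d$. Take $\theta=h$. In (S7), let $K\to\infty$ and then minimize over $m_d$. By Lemma 1,

$$\inf_{m\in\mathcal M_d}\|\ell-\mathcal D_dm\|=\|\Pi_d\ell\|=\sqrt{J_d}.\qquad∎$$

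*Proof of Theorem 2.* By Lemma 1, choose $m_d\in\mathcal M_d$ with $\langle\psi,\mathcal D_dm_d\rangle>0$. Take $m_j=0$ for $j<d$ and $K=1$, so that $c=E_0(X_1\psi G)>0$. By Le Cam's third lemma, $Z_N$ converges under $\bar P_N$ to $N(\theta c,\|\psi\|^2)$. Therefore

$$\liminf_N\sup_{P\in\mathcal N_d}P(Z_N>z)\ge\Phi\{(\theta c-z)/\|\psi\|\}.$$

Let $\theta\to\infty$. ∎

### S.4 Proof of Theorem 3

In both versions, $M\to\infty$, $M\le\log N$ and $n/N\to1$. Also, $M^j\delta\to0$ for every fixed $j$. In version B we have, in addition,

$$M^j\sqrt N\,\delta^{d+1}=M^{j+2d+2}\kappa_d^{(d+1)/2}\to0.\tag{S8}$$

**The pilot.** Let $P\in\mathcal N_d$ and $T^0=X^\top\beta_0$. By linearity,
$$\mu=E\{Xa(Y)\}=E\{T^0a(Y)\}\beta_0.$$
Choose the sign of $\beta_0$ so that this coefficient is nonnegative.

The variables $X_ja(Y)$ are uniformly sub-Gaussian. With probability at least $1-2/p$, the average in Step 1 therefore has coordinatewise error at most $\varepsilon_N=C\sqrt{\log p/n_0}$. If a coordinate $j$ in the support of $\mu$ is discarded, then a coordinate outside that support is retained, so $|\mu_j|\le2\varepsilon_N$. Consequently,

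$$\|\tilde\mu-\mu\|_2\le\sqrt{5s}\,\varepsilon_N\le C\delta M^{-3/2}.$$

On this event, either the algorithm accepts in Step 1, or $\mu\ne0$ and

$$\|\hat b-\beta_0\|_2\le2M\|\tilde\mu-\mu\|_2\le C\delta M^{-1/2}.\tag{S9}$$

**Validity.** Condition on the first $2n_0$ observations and suppose that (S9) holds. All bounds below are uniform in $P\in\mathcal N_d$.

For any fixed vector $w$ with $w_1=0$,

$$E\{X_1(w^\top X)^j\mid T^0,Y\}=0\quad(0\le j<d),\qquad E(X_1w^\top X)=0.\tag{S10}$$

To see the first identity, write $w=c\beta_0+w'$ with $w'$ orthogonal to $\beta_0$, so that $w_1'=0$. By polarization of (2), the conditional mixed moments of $X_1$ and $w'^\top X$ up to order $d$ are those of independent Gaussian variables. Moreover, $Y$ and $X$ are independent given $T^0$. The second identity follows from $EXX^\top=I_p$.

In version A, set $\xi=X_1\hat\psi(Y,\hat T)$. In version B, put $u=\hat b-\beta_0$ and set

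$$\xi=X_1\sum_{j<d}\partial_t^j\hat\psi(Y,T^0)(u^\top X)^j/j!.$$

In both cases $E\xi=0$ by (S10), and $E\xi^4\le CM^4$. In version B, Taylor's formula gives

$$\Big|X_1\hat\psi(Y,\hat T)-\xi-\frac{X_1\,\partial_t^d\hat\psi(Y,\hat T)(u^\top X)^d}{d!}\Big|\le CM|X_1||u^\top X|^{d+1}.$$

By (S9) and Markov's inequality, $u\in\mathcal U$ with probability $1-O(M^{-d})$. Using (S8) for version B, we conclude that in both versions

$$S-\Gamma\le n^{-1/2}\sum_i\xi_i+o_P(1/M).$$

Let $\sigma^2=E\xi^2$. Chebyshev's inequality and the bounds on $\hat\psi$ give $|\hat\sigma^2-\sigma^2|=O_P\{M^2(\delta+n^{-1/2})\}$. Hence $|\hat\sigma-\sigma|=o_P(1/M)$. Apart from an event of vanishing probability, rejection thus implies

$$n^{-1/2}\sum_i\xi_i>z_\alpha\sigma+1/(2M).$$

If $\sigma\le M^{-2}$, this has probability at most $4M^{-2}$ by Chebyshev's inequality. Otherwise, the Berry–Esseen theorem bounds its probability by $\alpha+CM^9/\sqrt n$. Both versions are therefore valid.

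**Power.** We first work under $P_0$. By (C3), with probability tending to one the algorithm continues past Step 1 and $\|\hat b-b\|_2\le\delta$. By (S1),

$$E_0(\psi^2-2T\psi+2\partial_t\psi)=\|\psi-\ell\|^2-J_\infty.$$

Uniformly over the $M$ candidates, the criterion in Step 2 differs from this quantity by $O_P(M^2\delta+M^3/\sqrt{n_0})=o_P(1)$. The closure of the dictionary is $\mathcal S_d$ in version A and $L^2$ in version B. By Pythagoras' theorem, $\|\hat\psi-\psi^*\|\to0$ in probability, where $\psi^*=\Pi_d\ell$ in version A and $\psi^*=\ell$ in version B. Condition (C3) gives $\lambda>0$, so $\|\psi^*\|^2\ge J_1>0$.

Under $P_0$, the covariate $X_1$ is independent of the response and of the other covariates. A conditional variance calculation gives

$$S=N^{-1/2}\sum_{i=1}^NX_{i1}\psi^*(Y_i,T_i)+o_P(1),\qquad\hat\sigma=\|\psi^*\|+o_P(1).\tag{S11}$$

It remains to bound $\Gamma$ in version B. Condition on everything except the variables $X_{i1}$ in the last $n$ observations. Then $\mathcal U$ is fixed and $\hat R$ is a centered Gaussian process on it.

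If $d=1$, the coefficients of $u_2,\ldots,u_p$ in $\hat R$ have conditional variances at most $M^2\max_{j\ge2}n^{-1}\sum_iX_{ij}^2=O_P(M^2)$, because $\log p=o(n)$. The Gaussian maximal inequality gives $\Gamma=O_P(M\delta\sqrt{s\log p})$.

If $d\ge2$, the conditional standard deviation of $\hat R(u)$ is at most $M\delta^d$ on $\mathcal U$. The set $\mathcal U$ contains a $p^{-(d+2)}$-net with at most $(3p^{d+3})^{2s}$ points. The maximum of $|\hat R|$ over this net is $O_P(M\delta^d\sqrt{s\log p})$. On the unit ball, $\hat R$ has Lipschitz constant at most

$$Mn^{-1/2}\sum_i|X_{i1}|\,\|X_i\|_2^d=O_P(M\sqrt n\,p^{d/2}).$$

Since $p\ge N$, the discretization error is $o_P(1)$.

In both cases, the inequality $\sqrt{s\log p}\le\sqrt N\delta$ and (S8) show that $\Gamma=o_P(1)$. By contiguity, this conclusion and (S11) also hold under $P_h$. Since $\langle\psi^*,\ell\rangle=\|\psi^*\|^2$, Le Cam's third lemma gives $S\Rightarrow N(h\|\psi^*\|^2,\|\psi^*\|^2)$ under $P_h$. The power converges to $\Phi(h\|\psi^*\|-z_\alpha)$. ∎

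### S.5 Proof of Theorem 4

Use Section S.2 with functions $m_j$ that depend only on $t$. Then $Q_v\in\mathcal N_1$ by Lemma 3(b). We first check that $Q_v\in\mathcal N^{\rm sm}$.

Both $|\partial_t\log g|$ and $|(\log g_1')'|$ are at most $k_0$. Since $\sum_ic_i=1$, the ratios $g^\circ/g$ and $\partial_tg^\circ/\partial_tg$ equal $1+O(r)$ uniformly. Hence $g^+=g^\circ$, and the link $f_1(t)=\sum_ic_i\,g_1(\rho t+ir)$ is increasing. The derivatives of $g_1$ decay exponentially, so $f_1-g_1$ and each of its derivatives tend to zero uniformly. Finally, $R_v$ and its derivatives of any fixed order are $O(r)$ uniformly. Thus $Q_v\in\mathcal N^{\rm sm}$, and (S7) applies to tests valid over $\mathcal N^{\rm sm}$.

For part 1 and the final assertion, take $d=1$ and $m_1=g_1'-E_0g_1'(T)$. Here $\ell=k_0(y-g_1)$, so (S1) gives

$$\langle\ell,\mathcal D_1m_1\rangle=k_0\operatorname{Var}_0\{g_1'(T)\}>0.$$

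The proofs of Theorem 1(2) and Theorem 2 now apply, with the sign of $m_1$ reversed if necessary.

For part 2, take $d=2$. As in Theorem 1(3), it suffices to show that any $\psi$ orthogonal to all the available functions $\mathcal D_1m_1+\mathcal D_2m_2$ belongs to $\mathcal S_1$.

After adding a multiple of $t$, as in Lemma 1, we may assume that $\psi$ is orthogonal to $\mathcal D_1m$ and $\mathcal D_2m$ for every $m\in C_c^\infty(\mathbb R)$. Write $\psi_{(y)}=\psi(y,\cdot)$. In the sense of distributions,

$$g_1\psi_{(1)}'+(1-g_1)\psi_{(0)}'=0,\qquad g_1\psi_{(1)}''+(1-g_1)\psi_{(0)}''=0.$$

Differentiate the first equation and subtract the second. This gives $g_1'(\psi_{(1)}'-\psi_{(0)}')=0$. Since $g_1'$ is smooth and positive, the two derivatives are equal, and the first equation shows that both vanish. So $\psi$ depends only on $y$ and belongs to $\mathcal S_1$. ∎
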